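# The number of fits needed by fixed bootstrap plans in non-parametric regression, with an application to anomaly detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Bootstrap prediction intervals estimate the distribution of the model error from $t$ refits of a regression model. Balanced and quasi-random resampling plans try to make a small $t$ go further. This paper studies their possible gain for a local average of $n$ responses, when the resamples and their non-negative masses are fixed before the responses are seen. If $t\le n^A$ and $n$ is large, every plan misses the exact bootstrap distribution by at least $c_A\min\{1,\sqrt{n/t}\}$ in Kolmogorov distance for some responses. Ordinary Monte Carlo attains this order. The polynomial restriction is necessary: if $t$ grows faster than every power of the sample size, a weighted plan gains an unbounded factor. The lower bound follows from a general theorem on halfspace discrepancy, which also gives the optimal order of spherical cap discrepancy for polynomially many points in high dimension. Finally, the bound is transferred to the worst-case accuracy of anomaly scores based on partitioning estimates.

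## 1 Introduction

Kumar and Srivastava [16] build prediction intervals from $r$ training points by convolving the residuals with $t$ centered bootstrap replicates. For a model with mean square error $O(r^{-2\gamma})$, $\gamma<1/2$, they take $t=r^\gamma$. Their Section 4.1.1 asserts that the replicates then give the distribution of the model error to within $O(r^{-\gamma})$. This is accuracy $1/t$ from $t$ fits, while independent resampling gives $t^{-1/2}$. Two questions arise: (i) Can a better list of resamples close this gap? (ii) How long must a list be if it is to be stored once and trusted on every data set?

**1.1 Previous work.** These questions connect bootstrap computation with discrepancy theory.

**1.1.1 Resampling plans.** Balanced resampling was introduced in [7], higher-order balance in [10], and quasi-random resampling in [9]. Hall [12] showed that balanced resampling improves the estimation of distribution functions by only a constant factor. These works analyze particular plans. A few resamples can suffice for coverage averaged over the data and the resampling [11, 17, 20], which is a weaker requirement than reproducing the bootstrap distribution.

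**1.1.2 Discrepancy.** On a sphere of fixed dimension $d$, the least cap discrepancy of $t$ points is $t^{-1/2-1/(2d)}$, up to a logarithm and to constants depending on $d$ [3]. Similar results hold for halfspaces [1, 19]. Uniformly in the dimension, random points give $O(\sqrt{d/t})$ for any class of Vapnik–Chervonenkis (VC) dimension $d$ [13]. Hinrichs [14] proved a lower bound of order $\min\{1,d/t\}$ for anchored boxes. Alon's rank inequality [2] can be applied to halfspaces, as in Theorem 4.4 below, but it loses logarithmic factors. We know of no earlier lower bound of order $\sqrt{d/t}$ for arbitrary point sets and halfspaces.

**1.2 Contribution.** We prove such a bound for all non-negatively weighted sets of polynomially many points, and for all high-dimensional targets that satisfy a moment condition. For a local average of $n\asymp r^{2\gamma}$ responses, a fixed plan therefore needs order $r^{4\gamma}$ fits to reach accuracy $r^{-\gamma}$ on every data set, and this many suffice. We construct plans that beat Monte Carlo once $t$ is superpolynomial in $r$. We also answer question (i): under Gaussian noise and a constant regression function, every fixed plan with $r^\gamma$ fits has root mean square error at least of order $r^{-\gamma/2}$.

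Sections 2 and 3 set up the problem. Section 4 contains the main theorems, Section 5 treats anomaly scores, and Section 6 concludes. General lemmas are proved in Appendix A.

## 2 Preliminaries

The training data are $y_i=\psi(x_i)+\epsilon_i$, $i=1,\dots,r$, with iid centered noise. We condition on the inputs $x_i$ throughout.

**2.1 Notation.** Write $d_\infty(F,G)=\sup_z|F(z)-G(z)|$. For absolutely continuous $g$ with integrable derivative, integration by parts gives

$$\Big|\int g\,d(F-G)\Big|\le\|g'\|_1\,d_\infty(F,G).\tag{2.1}$$

The halfspace discrepancy of two probability measures on $\mathbb R^d$ is

$$D(\mu,P)=\sup_{v,z}\big|\mu\{u:\langle u,v\rangle\le z\}-P\{u:\langle u,v\rangle\le z\}\big|.$$

Halfspaces have VC dimension $d+1$. Hence the empirical measure $\mu$ of $t$ independent draws from $P$ satisfies [13, 23]

$$\mathbb E D(\mu,P)\le C\sqrt{d/t}.\tag{2.2}$$

For a symmetric tensor $T$, let $T[u^i]$ be its contraction with $i$ copies of $u$, and let $\|T\|$ be its Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line.

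**2.2 Problem statement.** We seek $t$ resamples, chosen without looking at the responses, whose replicates reproduce the exact bootstrap distribution in $d_\infty$. Section 3.3 defines the criterion.

## 3 Regression models

Let the fit $\hat y_r(x_0)$ be the average of the responses in a window around $x_0$, as in partitioning regression and uniform-kernel regression. Number these responses $y=(y_1,\dots,y_n)$, where $2\le n\le r$. The variance of the fit is proportional to $1/n$, so mean square error $O(r^{-2\gamma})$ requires $n\ge cr^{2\gamma}$.

**3.1 Bootstrapping.** A resample is a sequence $I\in\Omega=\{1,\dots,r\}^r$. Let $N$ be the number of its entries in the window. For $i\le n$, let $w_i(I)$ be the number of entries equal to $i$, divided by $N$. If $N=0$, retain the original fit by setting $w(I)=\bar w=(1/n,\dots,1/n)$.

The refitted value is $\langle w(I),y\rangle$. The exact bootstrap distribution $H_y$ is the law of $\langle w(I)-\bar w,y\rangle$ for uniform $I$. By symmetry, $\mathbb Ew(I)=\bar w$.

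**3.2 Regularity of the bootstrap weights.** Call the law $P$ of a vector $\mathbf U\in\mathbb R^d$ *regular*, with constants $\kappa>0$ and $K_2,K_4,\dots$, if

$$\mathbb E|\mathbf U|^2\ge\kappa,\qquad \mathbb E\langle \mathbf U,e\rangle^q\le K_qd^{-q/2}\quad\text{for all even $q$ and unit $e$}.\tag{3.1}$$

Jensen's inequality then gives $\mathbb E|\mathbf U|^q\le K_q$.

**LEMMA 3.1.** *For $n\ge16$, the law of $\mathbf U=\sqrt n\,(w(I)-\bar w)$ is regular on $\mathbb R^n$, with constants independent of $n$ and $r$.*

*Proof.* The count $N$ is binomial with mean $n$, so

$$\Pr\{N\notin[n/2,2n]\}\le2e^{-n/8}.\tag{3.2}$$

For $N\ge1$ we have $\mathbb E[|\mathbf U|^2\mid N]=(n-1)/N$. Thus $\mathbb E|\mathbf U|^2\ge1/4$.

Given $N\ge1$, the variable $\sqrt n\langle\mathbf U,e\rangle$ is $n/N$ times a sum of $N$ independent centered terms. Each is bounded by 2 and has variance at most $1/n$. For $N\in[n/2,2n]$, Bernstein's inequality bounds its $q$th moment by a constant depending on $q$. The other values of $N$ contribute at most $2(2n)^qe^{-n/8}$. ∎

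**3.3 Formal problem statement.** A *plan* $\mathcal Q$ of size $t$ consists of resamples $I^1,\dots,I^t$ and masses $a_j\ge0$ with sum one. It may depend on the inputs but not on the responses. Its replicates and their distribution are

$$m_j(y)=\langle w(I^j)-\bar w,y\rangle,\qquad \hat H_y=\sum_ja_j\delta_{m_j(y)}.$$

Define

$$\Delta(\mathcal Q)=\sup_y d_\infty(\hat H_y,H_y),\qquad \Delta^*(t)=\inf_{\mathcal Q\text{ of size }t}\Delta(\mathcal Q).$$

Put $u_j=\sqrt n\,(w(I^j)-\bar w)$ and $\mu=\sum_ja_j\delta_{u_j}$. With $P$ as in Lemma 3.1,

$$\Delta(\mathcal Q)=D(\mu,P).\tag{3.3}$$

In [16] the replicates are centered at their own mean. This only translates the points $u_j$, and all our lower bounds hold for either centering with the same proofs. The two centerings coincide for *balanced* plans, those with $\sum_ja_jw(I^j)=\bar w$.

## 4 Accuracy of resampling plans

**4.1 Polynomially many fits.** To bound $D(\mu,P)$ from below, we build a signed mixture of halfspaces that is large on many atoms of $\mu$ and has small mean under $P$. It uses several Gaussian directions and one further direction computed from them and from the atoms. This idea is related to constructions of two-layer networks that memorize Gaussian or well-dispersed data [5, 6]. Our atoms are arbitrary and may cluster at many scales. We handle this by repeatedly halving $\mu$ with an energy minimization.

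**THEOREM 4.1.** *Let $P$ be regular on $\mathbb R^d$ and let $A\ge1$. There are $c>0$ and $d_0$, depending only on $A$ and the constants in (3.1), such that for $d\ge d_0$ and $t\le d^A$, every probability measure $\mu$ with at most $t$ atoms satisfies*

$$D(\mu,P)\ge c\min\{1,\sqrt{d/t}\}.$$

*Proof.* We may take $A\ge3$ to be an integer. Write $\mu=\sum_ja_j\delta_{u_j}$ and put

$$\varepsilon=\sqrt{d/t},\qquad \eta=\varepsilon^{1/(15A)}.$$

It suffices to prove $D(\mu,P)\ge c\varepsilon$ when $\varepsilon$ is at most a small constant $\varepsilon_0$. Indeed, a shorter list can be padded with atoms of mass zero to length $\lceil d/\varepsilon_0^2\rceil\le d^A$.

We may also assume that $D(\mu,P)$ is small enough for Lemma A.1(b). That lemma gives weights $0\le b^{(0)}_j\le a_j$ of total mass at least $c$, carried by atoms with $c\le|u_j|\le C$. The directions $e_j=u_j/|u_j|$ of these atoms satisfy

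$$\sum_jb^{(0)}_j\langle e_j,e\rangle^2\le C/d\quad\text{for all unit }e.\tag{4.1}$$

*Step 1: choice of degree.* Let $L=30A$, $q_1=4$ and $q_{l+1}=16Aq_l$. For $l=1,\dots,L+1$, apply Lemma A.2 to $b^{(l-1)}$ with exponent $q_l$. Call the resulting weights $b^{(l)}$ and the resulting number $\Lambda_l$. By that lemma and (4.1),

$$c/t\le\Lambda_l\le C/d.\tag{4.2}$$

Choose $l$ as follows.

* *Case 1: $\Lambda_1\ge\eta^{15}/d$.* Take $l=1$.
* *Case 2: $\Lambda_1<\eta^{15}/d$.* By (4.2), $\Lambda_1/\Lambda_{L+1}\le C\varepsilon^{-2}=C\eta^{-L}$. We can therefore take $l\ge2$ with $\Lambda_{l-1}/\Lambda_l\le C/\eta$.

Write $q=q_l$, $b=b^{(l)}$ and $\Lambda=\Lambda_l$, and set

$$T=\frac\varepsilon\Lambda\sum_jb_je_j^{\otimes q}.$$

Since $q$ is even, $T[u^q]\ge0$ for all $u$. Let $\Phi$, $\nu_i$ and $\mathcal E$ be as in Lemma A.3. The triangle inequality gives

$$\nu_i\le\frac\varepsilon\Lambda\sup_{|e|=1}\sum_jb_j|\langle e_j,e\rangle|^{i+1}.\tag{4.3}$$

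*Step 2: the remainder satisfies $\mathcal E\le C\eta\varepsilon$.* In Case 1, (4.1) and (4.3) give $\nu_i\le C\varepsilon\eta^{-15}\le C\varepsilon^{2/3}$ for all $i\ge1$. Hence $\mathcal E\le C\varepsilon^{4/3}\le C\eta\varepsilon$.

In Case 2, Lemma A.2(c) at the first stage gives $\sum_jb_j\langle e_j,e\rangle^8\le\Lambda_1$. By Hölder's inequality and (4.1),

$$\sum_jb_j\langle e_j,e\rangle^4\le(C/d)^{2/3}\Lambda_1^{1/3}\le C\eta^5/d.$$

Apply Lemma A.2(c) at stage $l-1$, with $\phi_j=\langle e_j,e\rangle^2$ and tensor order $q-2\ge q_{l-1}$. This yields

$$\nu_1^2\le\frac{\varepsilon^2}{\Lambda^2}\Lambda_{l-1}\frac{C\eta^5}{d}=\frac{C}{t\Lambda}\,\frac{\Lambda_{l-1}}\Lambda\,\eta^5\le C\eta^4.$$

Contraction with a unit vector cannot increase the norm, so $\nu_i\le C\eta^2$ for all $i\ge1$. For $i\ge2q_{l-1}$, (4.3) and Lemma A.2(c) also give

$$\nu_i\le\varepsilon\Lambda_{l-1}/\Lambda\le C\varepsilon/\eta.$$

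Consider a product $\nu_{i_1}\cdots\nu_{i_h}$ with $h\ge2$ and $i_1+\dots+i_h=q-1$. If some index is at least $2q_{l-1}$, the product is at most $C(\varepsilon/\eta)\eta^2$. Otherwise $h\ge(q-1)/(2q_{l-1}-1)\ge8A$, and the product is at most $C\eta^{16A}\le C\eta\varepsilon$.

*Step 3: the mean under $P$.* By (3.1),

$$\int T[u^q]\,dP\le\frac\varepsilon\Lambda K_qd^{-q/2}.$$

In Case 1, $q=4$ and $1/\Lambda\le d\,\varepsilon^{-1/A}\le d^{3/2}$. In Case 2, $q\ge64A$ and $1/\Lambda\le Cd^A$. In both cases Lemma A.3 gives

$$\int\Phi\,dP\le C\varepsilon(d^{-1/2}+\eta).$$

*Step 4: the mean under $\mu$.* Lemma A.2(c), with $\phi_j=1$, gives $\|T\|^2\le\varepsilon^2/\Lambda\le Cd$. The discarded weights $b^*=b^{(l-1)}-b^{(l)}$ have total mass at least $c$. By (4.1),

$$\sum_jb_j^*\|T[e_j]\|^2\le\frac Cd\|T\|^2\le C.$$

By Markov's inequality, at least half the mass of $b^*$ lies on atoms with $\|T[e_j]\|\le C$. On these atoms $T[e_j^q]\ge\varepsilon$, by Lemma A.2(b), and $c\le|u_j|\le C$. Lemma A.3 therefore gives $\Phi(u_j)\ge c\varepsilon-C\mathcal E$ on a set of $\mu$-mass at least $c$. It gives $\Phi\ge-C\mathcal E$ everywhere. Hence

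$$CD(\mu,P)\ge\int\Phi\,d(\mu-P)\ge\varepsilon\,(c-C\eta-Cd^{-1/2}).$$

These constants do not depend on $\varepsilon_0$ or $d_0$. Taking $\varepsilon_0$ small and then $d_0$ large completes the proof. ∎

**COROLLARY 4.2.** *Fix $A\ge1$.*

*(a) If $n$ is large enough in terms of $A$, $r\ge n$ and $t\le n^A$, then*

$$c_A\min\{1,\sqrt{n/t}\}\le\Delta^*(t)\le C\min\{1,\sqrt{n/t}\}.$$

*(b) Let $P$ be uniform on $S^{d-1}$, uniform on $\{-1,1\}^d$, or standard Gaussian. For $d$ large in terms of $A$ and $d^{-A}\le\varepsilon\le c_A$, the least number of atoms of a probability measure with $D(\mu,P)\le\varepsilon$ lies between $c_Ad/\varepsilon^2$ and $Cd/\varepsilon^2$.*

*Proof.* The upper bounds follow from (2.2). The lower bound in (a) follows from Theorem 4.1, Lemma 3.1 and (3.3). The laws in (b), scaled so that $\mathbb E|\mathbf U|^2=1$, are regular with $K_q=(q-1)!!$. Apply Theorem 4.1 with exponent $2A+1$, noting that $t>d^{2A+1}$ already implies $t>d/\varepsilon^2$. ∎

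**4.2 Superpolynomially many fits.** The constant $c_A$ must tend to zero as $A$ grows. To show this, we thin the exact bootstrap while preserving the means of a space $\mathcal V$ of functions on $\Omega$. This follows the halving method of discrepancy theory [19], with constraints as in balanced sampling [8].

> **Algorithm 1** Plan with high-order balance
>
> 1. Start with the uniform measure on $\Omega$.
> 2. While there are more than $t$ atoms, apply Lemma A.4 with the space $\mathcal V$.
> 3. Return the remaining resamples and their masses.

This is an existence construction, and no computational efficiency is claimed.

**THEOREM 4.3.** *For all $2\le n\le r$ and $t\ge1$, some balanced plan of size $t$ has $\Delta\le C\sqrt{n/t}$. If $t\ge r^A$ with $A\ge2$, some balanced plan of size $t$ has*

$$\Delta\le C\,\frac{\sqrt{\log A}}{A^{1/4}}\sqrt{\frac nt}.$$

*Here $C$ is absolute.*

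*Proof.* Let $\mathcal H$ consist of the sets $\{I:\langle w(I)-\bar w,y\rangle\le z\}$. Its VC dimension is at most $n+1$, so $\log|\mathcal H|\le Cr^3$ by Sauer's lemma. The support sizes $s$ at which Algorithm 1 acts exceed $t$ and decrease geometrically. Hence

$$\sum s^{-1/2}\le Ct^{-1/2}.\tag{4.4}$$

For the first claim, the original sample alone suffices if $t<8n$. Otherwise let $\mathcal V$ be spanned by $w_1,\dots,w_n$, whose sum is one. Apply Lemma A.4 with $\rho=1$ and sum the errors using (4.4). This also proves the second claim for $A<22$.

For $A\ge22$, put $k=\lfloor A/22\rfloor$. Enlarge $\mathcal V$ by $1\{N=0\}$ and by all symmetric functions on $\Omega$ that are sums of functions of at most $k$ coordinates. Each of the latter is the symmetrization of a function of the first $\min\{k,r\}$ coordinates. Thus $\dim\mathcal V\le r^k+r+1\le t/8$.

Up to a multiple of $1\{N=0\}$, the indicator of a set in $\mathcal H$ equals

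$$h(I)=1\Big\{\sum_{b=1}^rZ(I_b)\le0\Big\},$$

where $Z(i)=y_i-\langle\bar w,y\rangle-z$ for $i\le n$ and $Z(i)=0$ otherwise. Let $h=\sum_Jh_J$ be its orthogonal Hoeffding decomposition. Then $p=\sum_{|J|\le k}h_J$ belongs to $\mathcal V$.

We bound $h-p$ by the argument of Peres [21], extended to product spaces in [4]. Take two independent resamples and assign the $r$ coordinates independently and uniformly to $k$ groups. Let $k$ random signs decide which resample each group uses. Given everything but the signs, $h$ is monotone in each sign. The probability that a given flip changes $h$ is then the absolute value of the corresponding linear Fourier coefficient of $2h-1$. These probabilities sum to at most $\sqrt k$.

Unconditionally, flipping one sign redraws each coordinate independently with probability $1/k$. Therefore

$$2\sum_J\big(1-(1-1/k)^{|J|}\big)\mathbb Eh_J^2\le k^{-1/2}.$$

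Since $2(1-e^{-1})>1$, it follows that $\mathbb E(h-p)^2\le k^{-1/2}$.

Let $\mathcal G$ contain one function $(h-p)^2$ for each set in $\mathcal H$. Since $|h_J|\le2^{|J|}$, we have $|p|\le(2r+1)^k\le r^{3k}$, so these functions are bounded by $r^{8k}$. By Lemma A.4 and (4.4), their means remain at most

$$k^{-1/2}+Cr^{8k+3/2}t^{-1/2}\le Ck^{-1/2}$$

throughout the algorithm. Every step can therefore use $\rho=\min\{1,Ck^{-1/4}\}$. Summing the errors on $\mathcal H$ by (4.4) proves the claim. ∎

Together with Corollary 4.2, this locates the threshold for beating Monte Carlo. Let $r\to\infty$ with $t\ge n\ge r^\theta$, for a fixed $\theta>0$. Then

$$\Delta^*(t)=o\big(\sqrt{n/t}\big)\quad\Longleftrightarrow\quad \frac{\log t}{\log r}\to\infty.$$

The possible saving remains at most polylogarithmic down to exponentially small errors.

**THEOREM 4.4.** *There is an absolute $c>0$ such that, for $e^{-cn}\le\varepsilon\le c$, every plan with $\Delta\le\varepsilon$ has size*

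$$t\ge\frac{cn}{\varepsilon^2\log^3(1/\varepsilon)}.$$

*Proof.* We use Alon's inequality [2]: a real $M\times M$ matrix with unit diagonal and off-diagonal entries of modulus at most $\delta\in[M^{-1/2},1/4)$ has rank at least $c\log M/(\delta^2\log(1/\delta))$.

Random choice and Hoeffding's inequality give $M=\lfloor e^{n/65}\rfloor$ vectors $y^i\in\{0,1\}^n$ such that every difference $v$ of two of them has at least $n/8$ entries of each sign. Put $L=\log(1/\varepsilon)$ and $\lambda=\sqrt{128nL}$. For small $c$, we have $\lambda\le n/2$ and the probability in (3.2) is at most $\varepsilon$.

For $0\le s\le1$,

$$\Big|\frac1n\sum_be^{\mathrm isv_b}\Big|^2\le1-\frac{1-\cos2s}{32}\le1-\frac{s^2}{32}.$$

Conditioning on $N$ and taking $s=\lambda/N$ gives $|\int\cos(\lambda z)\,dH_v(z)|\le2\varepsilon$.

Let $z_0=2\sqrt{L/n}$. By Hoeffding's inequality, $H_v$ has mass at most $3\varepsilon$ outside $[-z_0,z_0]$, so $\hat H_v$ has mass at most $5\varepsilon$ there. Applying (2.1) to $\cos(\lambda\min\{|z|,z_0\})$ gives

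$$\Big|\sum_ja_j\cos(\lambda m_j(v))\Big|\le CL\varepsilon.$$

The matrix with entries $\sum_ja_j\cos(\lambda m_j(y^i)-\lambda m_j(y^{i'}))$ has unit diagonal and rank at most $2t$. As $m_j$ is linear, Alon's inequality applies with $\delta=CL\varepsilon$. ∎

**4.3 Gaussian responses.** So far the responses were chosen against the plan. For random responses, a second-moment argument in the style of classical discrepancy bounds [1, 3] shows that the usual Monte Carlo rate cannot be improved either.

**THEOREM 4.5.** *Let $\psi$ be constant and the noise $N(0,\sigma^2)$, $\sigma>0$. If $t\le n^A$ and $n$ is large in terms of $A$, every plan of size $t$ satisfies*

$$\mathbb E\,d_\infty(\hat H_y,H_y)^2\ge c_A/t.$$

*The same holds with $H_y$ replaced by the true law $N(0,\sigma^2/n)$ of the model error.*

*Proof.* Write the noise in the window as $\sigma\xi$, and let $\mathbf d$ be the distance in question. After rescaling, $\hat H_y$ and $H_y$ are the laws of $\langle u,\xi\rangle$ under $\mu$ and $P$.

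With $\beta$ as in Lemma A.1, we may assume $\mathbb E\mathbf d\le\beta/8$. Apply (2.1) to $e^{-\lambda z^2/2}$ and average over $\xi$. This verifies the hypothesis of Lemma A.1(a), so $\mu\{c\le|u|\le C\}\ge c$.

Put $G(\xi)=\int e^{-\langle u,\xi\rangle^2/2}d(\mu-P)$, so that $|G|\le2\mathbf d$. Let $q=2\lceil A\rceil+2$. Bessel's inequality for Hermite polynomials gives $\mathbb EG^2\ge\|\mathbb E\nabla^qG\|^2/q!$. Gaussian integration gives

$$\mathbb E\nabla^qG=\pm(q-1)!!\int\frac{u^{\otimes q}}{(1+|u|^2)^{(q+1)/2}}\,d(\mu-P).$$

The squared norm of the $\mu$-integral is a double sum of non-negative terms. By Cauchy–Schwarz, its diagonal is at least $c/t$. The squared norm of the $P$-integral is at most $\mathbb E\langle\mathbf U,\mathbf U'\rangle^q\le K_q^2n^{-q/2}\le C/(nt)$, where $\mathbf U'$ is an independent copy of $\mathbf U$. The triangle inequality proves the first claim.

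For the second claim, the rescaled target is $N(0,1)$. Lemma A.1(a) applies with $P$ uniform on the unit sphere. The target now contributes only a constant to $G$, so the same calculation applies without the $P$-integral. ∎

By conditioning, this also covers random plans independent of the responses. Thus no such plan with $t=r^\gamma$ delivers the accuracy asserted in [16, Section 4.1.1] in root mean square.

## 5 Application to anomaly detection

Let $R_y$ be the empirical distribution of all $r$ residuals, where $y$ now includes all the responses. Up to the treatment of ties, the detector in [16] flags a test output $y_0$ when the score

$$\hat p_y(y_0)=(\hat H_y*R_y)\big(y_0-\hat y_r(x_0)\big)$$

falls outside $[\alpha/2,1-\alpha/2]$. Let $p_y(y_0)$ be the score computed from the exact bootstrap distribution $H_y$.

**THEOREM 5.1.** *For a partitioning estimate whose cell at $x_0$ contains $n\le r/4$ training points, every plan satisfies*

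$$\tfrac12\Delta(\mathcal Q)\le\sup_{y,y_0}|\hat p_y(y_0)-p_y(y_0)|\le\Delta(\mathcal Q).$$

*Proof.* Convolution does not increase $d_\infty$, which gives the upper bound. For the lower bound, set all responses outside the cell to zero. Their residuals vanish, so $R_y=(1-n/r)\delta_0+(n/r)R'$ for a probability measure $R'$. Therefore

$$d_\infty(\hat H_y*R_y,H_y*R_y)\ge(1-2n/r)\,d_\infty(\hat H_y,H_y).$$

Take the supremum over the responses in the cell. ∎

For large $n$ and $n^{-A}\le\varepsilon\le c_A$, a detector with a stored plan thus needs order $n/\varepsilon^2$ fits to compute its scores within $\varepsilon$ on every training set, and this many suffice. This is a statement about worst-case numerical accuracy. It is not a lower bound on coverage error averaged over the training data.

## 6 Conclusions

For local averages of $n$ responses, no fixed plan of polynomial size with non-negative masses improves the order of the Monte Carlo error. For $t\ge n$, that order is $\sqrt{n/t}$ in the worst case. For Gaussian responses with constant mean it is $t^{-1/2}$. High-order balance gains an unbounded worst-case factor when the number of fits is superpolynomial in the sample size.

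The constant obtained in Theorem 4.1 is extremely small. The exact gain in the superpolynomial range, between Theorems 4.3 and 4.4, remains open. The lower bounds do not cover plans that use the responses, such as importance resampling, or analytic corrections to the distribution of the replicates.

## A General results

Let $\mu=\sum_ja_j\delta_{u_j}$ be a finitely supported probability measure. Put $\varphi(s)=1-(1+s)^{-1/2}$. This function is increasing, satisfies $\varphi(s)\le\min\{1,s/2\}$, and has $\varphi(3)=1/2$. The first lemma extracts a part of $\mu$ with bounded covariance, by a minimax argument like that in [22].

**LEMMA A.1.** *Let $P$ be regular. Put $\beta=\varphi(\kappa/2)\kappa^2/(32K_4)$, $R=6K_2/\beta$ and $\mathcal A=\{2\beta\le|u|^2\le R\}$.*

*(a) If $|\int\varphi(\lambda|u|^2)\,d(\mu-P)|\le\beta/4$ for all $\lambda>0$, then $\mu(\mathcal A)\ge5\beta$.*

*(b) If $D(\mu,P)\le\beta/8$, there are weights $0\le b_j\le a_j$, carried by $\mathcal A$ and of total mass at least $4\beta$, such that*

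$$\sum_jb_j\langle u_j/|u_j|,e\rangle^2\le\frac R{2\beta d}\quad\text{for all unit }e.$$

*Proof.* (a) The Paley–Zygmund inequality gives $\mathbb E\varphi(|\mathbf U|^2)\ge8\beta$. Hence $\int\varphi(|u|^2)\,d\mu\ge7\beta$, and so $\mu\{|u|^2\ge2\beta\}\ge6\beta$. Taking $\lambda=3/R$ gives

$$\tfrac12\mu\{|u|^2>R\}\le\frac{3K_2}{2R}+\frac\beta4=\frac\beta2.$$

(b) For $\xi\sim N(0,M)$ we have $\mathbb Ee^{-\langle u,\xi\rangle^2/2}=1-\varphi(u^\top Mu)$. By (2.1),

$$\Big|\int\varphi(u^\top Mu)\,d(\mu-P)\Big|\le\beta/4$$

for every positive semidefinite $M$. In particular, (a) applies. If $M$ has trace one, using the matrix $3dM/R$ gives $\mu\{u^\top Mu>R/d\}\le\beta$ as above.

Restrict $\mu$ to $\mathcal A\cap\{u^\top Mu\le R/d\}$. This gives weights of mass at least $4\beta$ with

$$\sum_jb_j\frac{u_j^\top Mu_j}{|u_j|^2}\le\frac R{2\beta d}.$$

The left side is bilinear in $(b,M)$, and both range over compact convex sets. By the minimax theorem, one $b$ works for all $M$. ∎

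**LEMMA A.2.** *Let $e_1,\dots,e_t$ be unit vectors with weights $b_j\ge0$ of total mass $B>0$, and let $q\ge2$ be even. There are weights $0\le b'\le b$ of mass $B/2$ and a number $\Lambda$ such that, with $S(e)=\sum_jb'_j\langle e_j,e\rangle^q$:*

*(a) $\Lambda=\max\{S(e_j):b'_j>0\}\ge B/(2t)$.*

*(b) $S(e_j)\ge\Lambda$ whenever $b'_j<b_j$.*

*(c) For all $0\le b''\le b'$, real $\phi_j$, integers $k\ge q$ and unit $e$,*

$$\Big\|\sum_jb''_j\phi_je_j^{\otimes k}\Big\|^2\le\Lambda\sum_jb''_j\phi_j^2,\qquad\sum_jb''_j\langle e_j,e\rangle^{2q}\le\Lambda.$$

*Proof.* Choose $b'$ to minimize $\sum_{i,j}b'_ib'_j\langle e_i,e_j\rangle^q$ under the stated constraints, and define $\Lambda$ by (a). The heaviest atom has $S(e_j)\ge b'_j\ge B/(2t)$. If (b) failed at $j$, moving a little mass to $j$ from an atom attaining $\Lambda$ would reduce the minimum.

For the first bound in (c), expand the square and use

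$$|\phi_i\phi_j\langle e_i,e_j\rangle^k|\le\tfrac12(\phi_i^2+\phi_j^2)\langle e_i,e_j\rangle^q.$$

For the second, take $k=q$ and $\phi_j=\langle e_j,e\rangle^q$, and pair the tensor with $e^{\otimes q}$. The sum $Z$ in question then satisfies $Z\le\sqrt{\Lambda Z}$. ∎

**LEMMA A.3.** *Let $T$ be a symmetric tensor of even order $q\ge4$ on $\mathbb R^d$, with $T[u^q]\ge0$ for all $u$. Put*

$$\nu_i=\sup_{|e|=1}\|T[e^{i+1}]\|,\qquad \mathcal E=\max\nu_{i_1}\cdots\nu_{i_h},$$

*where the maximum is over $h\ge2$ and positive integers with $i_1+\dots+i_h=q-1$. There is a bounded function $\Phi$ such that $|\int\Phi\,d(\mu-P)|\le C_qD(\mu,P)$ for all probability measures $\mu,P$. Moreover, for $u=\ell e$ with $\ell\ge0$ and $|e|=1$,*

$$\frac{T[u^q]}{(1+\ell^2)^{3(q-1)/2}(1+\ell^2\|T[e]\|^2)^{3/2}}-C_q\mathcal E\le\Phi(u)\le T[u^q]+C_q\mathcal E.$$

*Proof.* Let $k=q-1$ and $\tau(z)=ze^{-z^2/2}$. For independent standard Gaussian vectors $\xi_1,\dots,\xi_k$, define

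$$\Phi(u)=\mathbb E\Big[\tau\big(T(u,\xi_1,\dots,\xi_k)\big)\prod_{a=1}^k\tau(\langle u,\xi_a\rangle)\Big].$$

The function $\tau$ is an eigenfunction of the Fourier transform. Fourier inversion in polar coordinates therefore gives, for $z\in\mathbb R^q$,

$$\prod_{a=1}^q\tau(z_a)=\pm(2\pi)^{-q/2}\int_{S^{q-1}}\omega_1\cdots\omega_q\,g(\langle\omega,z\rangle)\,d\omega,$$

where

$$g(s)=\int_0^\infty\lambda^{2q-1}e^{-\lambda^2/2}\cos(\lambda s)\,d\lambda.$$

Two integrations by parts show that $|g'(s)|\le C_q/(1+s^2)$. For fixed $\xi_1,\dots,\xi_k$, all $q$ arguments of $\tau$ in $\Phi$ are linear in $u$. The discrepancy bound now follows from (2.1).

For smooth $F$ with polynomially bounded derivatives, Gaussian integration by parts gives

$$\mathbb E[\tau(\ell\langle e,\xi\rangle)F(\xi)]=\frac\ell{(1+\ell^2)^{3/2}}\,\mathbb E\,\partial_eF(\zeta),\qquad\zeta\sim N\Big(0,\ \mathrm{Id}-\frac{\ell^2}{1+\ell^2}ee^\top\Big).$$

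Apply this to each $\xi_a$. Put $Y=T(e,\zeta_1,\dots,\zeta_k)$, and let $Y_B$ be the same expression with $\zeta_a$ replaced by $e$ for $a\in B$. The chain rule gives

$$\Phi(u)=\sum_{\mathcal P}\frac{\ell^{k+|\mathcal P|}}{(1+\ell^2)^{3k/2}}\,\mathbb E\Big[\tau^{(|\mathcal P|)}(\ell Y)\prod_{B\in\mathcal P}Y_B\Big],$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$.

Each prefactor is at most one, and each derivative of $\tau$ is bounded. The covariance of $\zeta$ is at most the identity, so $\mathbb EY_B^2\le\nu_{|B|}^2$. Gaussian polynomials of degree at most $k$ satisfy $\|\cdot\|_{L^k}\le(k-1)^{k/2}\|\cdot\|_{L^2}$ [15, Chapter 5]. By Hölder's inequality, the partitions with at least two blocks contribute at most $C_q\mathcal E$ in absolute value.

The one-block partition contributes

$$(1+\ell^2)^{-3k/2}\,T[u^q]\;\mathbb E\tau'(\ell Y).$$

Given $\zeta_2,\dots,\zeta_k$, the variable $Y$ is centered Gaussian with some variance $V$, and $\mathbb EV\le\|T[e]\|^2$. Direct integration gives $\mathbb E\tau'(\ell Y)=\mathbb E(1+\ell^2V)^{-3/2}$. This is at most one, and by Jensen's inequality it is at least $(1+\ell^2\|T[e]\|^2)^{-3/2}$. ∎

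The last lemma uses the random walk of Lovett and Meka [18].

**LEMMA A.4.** *Let $\mu$ be a probability measure with exactly $s$ atoms, and let $\mathcal V$ be a space of functions containing the constants, with $\dim\mathcal V\le s/8$. Let $\mathcal H$ be a class of sets of VC dimension at most $v\ge1$, whose indicators lie within $L^2(\mu)$-distance $\rho\in(0,1]$ of $\mathcal V$. Let $\mathcal G$ be a finite non-empty class of functions bounded by $B$ in absolute value. Then some probability measure $\mu'$, carried by at most $15s/16$ of the atoms, agrees with $\mu$ on $\mathcal V$ and satisfies*

$$\sup_{H\in\mathcal H}|\mu'(H)-\mu(H)|\le C\rho\sqrt{\frac{v\log(e/\rho)}s},\qquad\max_{g\in\mathcal G}\Big|\int g\,d(\mu'-\mu)\Big|\le CB\sqrt{\frac{\log(2|\mathcal G|)}s}.$$

*Proof.* Consider the $s'\ge s/2$ atoms with $a_j\le2/s$. For a function $g$, put $z_g=(a_jg(u_j))_j\in\mathbb R^{s'}$, so that $|z_g|^2\le(2/s)\|g\|^2_{L^2(\mu)}$. Let $\mathcal S$ be the orthogonal complement of $\{z_g:g\in\mathcal V\}$. Its dimension is at least $3s'/4$.

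Run a standard Brownian motion in $\mathcal S$ from the origin. Whenever a coordinate reaches $\pm1$, freeze it and continue along the directions of $\mathcal S$ that keep all frozen coordinates fixed. Let $\chi$ be the position at time 4, and let $F$ count its frozen coordinates. The covariance of the motion is always an orthogonal projection, of rank at least $3s'/4-F$. Hence

$$\mathbb Ee^{\langle z,\chi\rangle}\le e^{2|z|^2},\qquad s'\ge\mathbb E|\chi|^2\ge4(3s'/4-\mathbb EF).$$

Thus $\mathbb EF\ge s'/2$. By symmetry, at least $s'/4$ coordinates equal $-1$ on average. So with probability at least $1/7$, at least $s'/8$ coordinates equal $-1$.

Replace these $s'$ masses by $a_j(1+\chi_j)$. They remain non-negative, and the integral of $g$ changes by $\langle z_g,\chi\rangle$, which vanishes for $g\in\mathcal V$.

The projections of the vectors $z_{1_H}$ onto $\mathcal S$ have norm at most $\rho\sqrt{2/s}$. By the VC covering bound [23, Theorem 2.6.4], their covering number at radius $x\sqrt{2/s}$, $0<x\le1$, has logarithm at most $Cv\log(e/x)$. Dudley's inequality for sub-Gaussian processes [23, Corollary 2.2.8] gives

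$$\mathbb E\sup_H|\langle z_{1_H},\chi\rangle|\le\frac C{\sqrt s}\int_0^\rho\sqrt{v\log(e/x)}\,dx\le C\rho\sqrt{\frac{v\log(e/\rho)}s}.$$

The finite maximal inequality gives $\mathbb E\max_{g\in\mathcal G}|\langle z_g,\chi\rangle|\le CB\sqrt{\log(2|\mathcal G|)/s}$. Both maxima are at most 16 times these bounds, except with probability at most $1/8<1/7$. Some outcome therefore has all the required properties. ∎
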